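\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE Large deviations and a sharp basic information theorem\\[4pt]
for fitness preferential attachment trees}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We consider preferential attachment trees whose vertices are labelled in order of arrival and carry independent colours from a finite alphabet. The attachment weight is affine in the in-degree, with arbitrary positive coefficients depending on the colours of both endpoints. For the probability $P(X_n)$ of the observed tree we prove the asymptotic equipartition property $-\log P(X_n)=\log (n-1)!+hn+o(n)$, almost surely. We also determine its rate: an error of at least $\eps n$ has probability
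\[
\exp\big\{-(\kappa+o(1))\,\eps^{p}\,n/(\log n)^{p}\big\}.
\]
The constants $h$ and $p>1$ are explicit in terms of the unique solution of a finite system of equations. The constant $\kappa>0$ comes from a variational problem, and we evaluate it when the weight does not depend on the colour of the newcomer. The deviations are caused by hubs that hold a vanishing fraction of the edges. It follows that the strong converse to the source coding theorem holds for these trees, but not exponentially fast.

\medskip
\noindent\textbf{Keywords:} asymptotic equipartition property, large deviations, relative entropy, random coloured tree, preferential attachment, strong converse.

\section{Introduction}

This paper finds the rate of convergence, on the logarithmic scale, in the asymptotic equipartition property (AEP) for coloured, or fitness, preferential attachment (PA) trees with affine weights. An AEP says that the information content $-\log P(X)$ of a random object is nearly deterministic. It tells us how many bits a code needs. The probability that it fails governs the performance of a code with a different number of bits.

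In a PA network (Barab\'asi and Albert, 1999), vertices arrive one at a time and favour neighbours of high degree. In the fitness model of (Doku-Amponsah, Mettle and Narh-Ansah, 2013), a newcomer of colour $b$ gives weight $\gamma_{ab}k+\beta_{ab}$ to a vertex of colour $a$ and in-degree $k$. The main theorem of that article asserts that, when $\gamma_{ab}+\beta_{ab}$ is constant, $n^{-1}\log P(X_n)$ converges in probability to a finite limit. That statement needs correcting. Its proof treats $n^{-1}\sum_{m\le n}\log(m-1)$ as negligible, whereas this term diverges. Also, $\log(\gamma_{ab}k+\beta_{ab})$ has to be averaged over the limiting degree of the \emph{chosen} vertex, not that of a uniform vertex. We keep the model but use none of the results of that article.

For the uncoloured Barab\'asi--Albert model, the \emph{mean} information content has been studied since. Its leading term is due to Sauerhoff, and an expansion up to $o(n)$ is reported in (\L uczak, Magner and Szpankowski, 2019). In (Ismaili Alaoui, Namrata and Wild, 2025) the information content of an individual graph is compared with its empirical degree entropy.

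For coloured models with weights of the form $\gamma_{ab}(k+1)$, the limiting degree distribution was found in (Jordan, 2013) by means of a Lyapunov function, and the local limit in (Antunes et al., 2023). Sublinear weights with two colours are studied in (Ben-Hamou, Broutin and Cazaux, 2026).

Large deviation principles at speed $n$ are known for the number of leaves (Bryc, Minda and Sethuraman, 2009) and for the degree distribution (Choi and Sethuraman, 2013); see also (Doku-Amponsah, Mettle and Nortey, 2014). They do not give the rate in the AEP, because the dominant deviations turn out to involve only $o(n)$ edges. The result closest to our estimates for hubs concerns one colour. There the degree of the root is the number of blocks of an Ewens--Pitman partition, whose large and moderate deviations were obtained in (Feng and Hoppe, 1998) and (Favaro, Feng and Gao, 2018).

In this article we allow all positive $\gamma_{ab}$ and $\beta_{ab}$, with no relation between them. Theorem~\ref{hubs} gives matching upper and lower large deviation bounds for the total degree of all the hubs, whatever their ages and colours. Theorem~\ref{explicit} evaluates the constant $\kappa$ when the weights depend on the colour of the parent only. Our main result is Theorem~\ref{main}. It contains the corrected AEP, almost surely and in mean. It also gives the logarithmic asymptotics of the probability of a deviation of any size between $\eps n$ and $(1-\eps)n\log n$. To our knowledge these asymptotics are new even for the Barab\'asi--Albert tree. Corollary~\ref{coding} draws the consequences for coding.

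\section{Large deviations for the hubs of PA random trees}

Let $\mu$ be a probability law with full support on a finite alphabet $\cX$, and let
\[
f(k,a,b)=\gamma_{ab}k+\beta_{ab},\qquad \gamma_{ab},\beta_{ab}\in(0,\infty),\quad a,b\in\cX .
\]
These are our standing assumptions. The network grows as follows.
\begin{itemize}
\item Vertex $1$, the root, receives a colour $X(1)$ with law $\mu$.
\item When $m$ vertices are present, write $d_m(v)$ for the in-degree of $v$. Vertex $m+1$ receives a colour $X(m+1)=b$ with law $\mu$, independently of the past.
\item It chooses one parent $j_m$, equal to $v\le m$ with probability $f(d_m(v),X(v),b)/Z^{(m)}_b$, where $Z_b^{(m)}=\sum_{v\le m}f(d_m(v),X(v),b)$.
\end{itemize}
Let $X_n$ be the coloured labelled tree on $\{1,\dots,n\}$, and put $(k_m,a_m,b_m)=(d_m(j_m),X(j_m),X(m+1))$. With $P(x)=\prob\{X_n=x\}$ we have
\begin{equation}\label{law}
P(X_n)=\mu_{X(1)}\prod_{m=1}^{n-1}\frac{\mu_{b_m}f(k_m,a_m,b_m)}{Z^{(m)}_{b_m}} .
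\end{equation}

We write $\cM(\cX)$ for the set of probability vectors on $\cX$, $|\cdot|$ for the $\ell^1$ norm, $H(\cdot)$ for entropy and $H(\cdot\,\|\,\cdot)$ for relative entropy. Logarithms are natural. The positive constants $c,C$ may change from line to line and, unless indicated otherwise, depend only on $\mu,\gamma,\beta$.

For a nonzero $x=(y,\nu)\in[0,\infty)^{\cX}\times[0,\infty)^{\cX}$ define
\[
Z_b(x)=\sum_a(\gamma_{ab}y_a+\beta_{ab}\nu_a),\qquad
F_a(x)=\sum_b\mu_b\,\frac{\gamma_{ab}y_a+\beta_{ab}\nu_a}{Z_b(x)} .
\]
Here $y_a$ stands for the total in-degree of colour $a$, and $\nu_a$ for the number of vertices of that colour. By Lemma~\ref{fixed} there is a unique $y^*\in\cM(\cX)$ with $F(y^*,\mu)=y^*$. Set $x^*=(y^*,\mu)$, $z_b=Z_b(x^*)$ and
\begin{equation}\label{constants}
G_a=\sum_b\frac{\mu_b\gamma_{ab}}{z_b},\qquad B_a=\sum_b\frac{\mu_b\beta_{ab}}{z_b},\qquad
\chi=\max_aG_a,\qquad p=\frac1{1-\chi}.
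\end{equation}
The fixed point equation reads $y_a^*=G_ay_a^*+B_a\mu_a$, so $0<G_a<1$ and $1<p<\infty$.

To define the rate function, imagine that a few vertices are marked. A \emph{move} $\xi=(a,b,i)\in\cE:=\cX\times\cX\times\{0,1\}$ attaches a vertex of colour $b$ to a parent of colour $a$, which is marked if $i=1$. A \emph{path} on $[0,T]$ is a map $\phi:[0,T]\to[0,\infty)^{\cE}$ with nondecreasing coordinates and $|\phi(t)|=t$. A path is Lipschitz, and $\dot\phi(t)$ is a probability vector for almost every $t$. Define the linear forms
\begin{gather*}
y_a=\sum_{b,i}\phi_{abi},\qquad \nu_b=\sum_{a,i}\phi_{abi},\qquad u_a=\sum_b\phi_{ab1},\qquad u=\sum_au_a,\\
w_{ab1}=\gamma_{ab}u_a,\qquad w_{ab0}=\gamma_{ab}(y_a-u_a)+\beta_{ab}\nu_a .
\end{gather*}
We write $x(t)=(y(t),\nu(t))$, $u(t)$ and so on for their values along a path, and $Z_b(\phi)$ for $Z_b(y,\nu)=\sum_{a,i}w_{abi}$. Then $q_{abi}(\phi)=\mu_bw_{abi}(\phi)/Z_b(\phi)$ is a probability vector on $\cE$. Put
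\[
\cA_T(\phi)=\int_0^TH\big(\dot\phi(t)\,\|\,q(\phi(t))\big)\,dt,\qquad
J(\theta)=\inf\{\cA_1(\phi):u(1)\ge\theta\},\quad 0\le\theta\le1 .
\]
We call $\cA_T$ the \emph{action}. Functionals of this kind also appear in (Bryc et al., 2009) and (Choi and Sethuraman, 2013). Since $q$ is homogeneous of degree zero,
\begin{equation}\label{scaling}
\inf\{\cA_T(\phi):u(T)\ge\theta T\}=TJ(\theta).
\end{equation}
Finally, let
\[
D_n(k)=\sum_{v\le n}d_n(v)\one\{d_n(v)>k\},\qquad Y_n=\sum_{v\le|\cX|}d_n(v).
\]

\begin{theorem}\label{hubs}
\textup{(a)} The function $J$ is continuous on $[0,1)$ and satisfies $c\theta^p\le J(\theta)\le C\theta^p$. The limit
\[
\kappa=\lim_{\theta\downarrow0}J(\theta)/\theta^{p}\in(0,\infty)
\]
exists.

\textup{(b)} For all sufficiently large $n$, all $\theta\in[0,1]$ and all real $k\in[2,n]$,
\begin{align}
\log\prob\{D_n(k)\ge\theta n\}&\le-nJ(\theta)+Cn\,\frac{\log k}{k}+C\sqrt n\log n,\label{upper}\\
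\log\prob\{Y_n\ge\theta n-C\sqrt n\}&\ge-nJ(\theta)-C\sqrt n\log n.\label{lower}
\end{align}
\end{theorem}

Suppose now that $\gamma_{ab}=\gamma_a$ and $\beta_{ab}=\beta_a$. This covers both multiplicative and additive fitness. All the $z_b$ then equal the unique $z>\max_a\gamma_a$ with $\sum_a\mu_a\beta_a/(z-\gamma_a)=1$. Dividing $f$ by $z$ changes neither the model nor $J$, so we may assume $z=1$, in which case $\chi=\max_a\gamma_a$.

Consider the continuous-time branching process associated with these weights, as in (Rudas, T\'oth and Valk\'o, 2007). It starts from one individual. Every individual has an independent colour with law $\mu$, and an individual of colour $a$ with $k$ children gives birth at rate $\gamma_ak+\beta_a$. Let $W$ be the almost sure limit of $e^{-t}$ times the population size at time $t$.

\begin{theorem}\label{explicit}
If $\gamma_{ab}=\gamma_a$ and $\beta_{ab}=\beta_a$, normalised so that $z=1$, then
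\[
\kappa=(1-\chi)\,\chi^{\chi p}\,\big(\Gamma(1-\chi)\,\me W^{\chi}\big)^{p}.
\]
\end{theorem}

For one colour, $W$ has the Gamma law of shape $1-\chi$ and scale one, and the last factor equals one. We recover the constant in the moderate deviation principle of (Favaro et al., 2018).

\section{Basic information theorem for fitness PA random trees}

Put $r_a(k)=G_ak+B_a$ and, for $k\ge0$,
\[
\pi(k,a)=\frac{\mu_a}{1+r_a(k)}\prod_{i=0}^{k-1}\frac{r_a(i)}{1+r_a(i)},\qquad
\omega(k,a,b)=\pi(k,a)\,\mu_b\,\frac{f(k,a,b)}{z_b}.
\]
We check in Section~\ref{secmain} that both are probability measures and that
\begin{equation}\label{hdef}
h:=H(\mu)+\sum_b\mu_b\log z_b-\sum_{k,a,b}\omega(k,a,b)\log f(k,a,b)=H(\mu)-H(\omega\,\|\,\pi\otimes\mu)
\end{equation}
is finite. Since $\omega\ne\pi\otimes\mu$, we have $h<H(\mu)\le\log|\cX|$. Write
\[
I_n=-\log P(X_n)-\log(n-1)! .
\]

\begin{theorem}\label{main}
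Let $X_n$ be the coloured PA tree of Section~2, with finitely many colours and arbitrary positive coefficients $\gamma_{ab},\beta_{ab}$.

\textup{(a)} $I_n/n\to h$ almost surely and in $L^1$. For every $\eps>0$,
\begin{equation}\label{sharp}
\lim_{n\to\infty}\frac{(\log n)^p}{n}\log\prob\Big\{\Big|\frac{I_n}n-h\Big|\ge\eps\Big\}=-\kappa\,\eps^p .
\end{equation}

\textup{(b)} More generally, if $\liminf\eps_n>0$ and $\limsup\eps_n/\log n<1$, then
\[
\log\prob\{|I_n-nh|\ge\eps_nn\}\sim\log\prob\{I_n-nh\le-\eps_nn\}\sim-nJ(\eps_n/\log n).
\]

\textup{(c)} For every $\eps>0$ there is $c_\eps>0$ such that $\prob\{I_n-nh\ge\eps n\}\le e^{-c_\eps n}$ for large $n$.

\textup{(d)} Fix $\eps>0$ and $\delta\in(0,1)$. Conditionally on $|I_n-nh|\ge\eps n$,
\[
\frac{\log n}{n}\,D_n(n^{1-\delta})\longrightarrow\eps\quad\text{in probability}.
\]
\end{theorem}

For the Barab\'asi--Albert tree, which has one colour and $f(k)=k+1$, we get $z=2$, $\chi=1/2$ and $\omega(k)=2/((k+2)(k+3))$. Hence
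\[
h=\log2-\sum_{d\ge1}\frac{2\log d}{(d+1)(d+2)},\qquad
\log\prob\{|I_n-nh|\ge\eps n\}\sim-\frac{\eps^2n}{4(\log n)^2}.
\]

Thus about $(\log(n-1)!+hn)/\log2$ bits are needed to transmit the network. To describe what happens with a different budget, let $P_{\rm c}(n,R)$ be the largest probability of a set of at most $(n-1)!\,e^{nR}$ coloured trees. This is the best probability of correct decoding for a code with that many codewords.

\begin{corollary}\label{coding}
Under the assumptions of Theorem~\ref{main}, if $R<h$ then
\[
\log P_{\rm c}(n,R)\sim-\kappa(h-R)^p\,n/(\log n)^p .
\]
If $h<R<\log|\cX|$, then $e^{-Cn}\le1-P_{\rm c}(n,R)\le e^{-c_Rn}$ for some $c_R>0$ and all large $n$.
\end{corollary}

We do not identify the best constants $c_\eps$ and $c_R$.

\section{Proofs of the theorems}

\subsection{Dynamics of the paths}

The first lemma uses relative entropy as a Lyapunov function, as is customary for replicator equations (Hofbauer and Sigmund, 1998). What has to be shown is that the required monotonicity holds for all $\gamma$ and $\beta$.

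\begin{lemma}\label{fixed}
The equation $F(y,\mu)=y$ has exactly one solution $y^*\in\cM(\cX)$. Every solution of $y'=F(y,\mu)-y$ started in $\cM(\cX)$ stays there and satisfies $|y(s)-y^*|\le Ce^{-cs}|y(0)-y^*|$.
\end{lemma}

\begin{proof}
The map $F(\cdot,\mu)$ is smooth, sends $\cM(\cX)$ into itself, and has all its coordinates bounded below by some $c_0>0$. Brouwer's theorem gives a fixed point $y^*$, and every fixed point has positive coordinates.

For $y\in\cM(\cX)$ with positive coordinates put
\[
g_{ab}(y)=\frac{\gamma_{ab}+\beta_{ab}\mu_a/y_a}{Z_b(y,\mu)},\qquad g_a(y)=\sum_b\mu_bg_{ab}(y)=\frac{F_a(y,\mu)}{y_a}.
\]
Fix $b$ and a direction $v$, and let
\[
\alpha_1=\sum_a\gamma_{ab}v_a,\qquad\alpha_2=\sum_a\beta_{ab}\mu_a\frac{v_a}{y_a},\qquad\alpha_3=\sum_a\beta_{ab}\mu_a\frac{v_a^2}{y_a^2}.
\]
We have $\alpha_1(\alpha_1+\alpha_2)\ge-\alpha_2^2/4$, and $\alpha_2^2\le Z_b\alpha_3$ by the Cauchy--Schwarz inequality. Therefore
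\[
\sum_av_a\,\partial_vg_{ab}=-\frac{\alpha_3}{Z_b}-\frac{\alpha_1(\alpha_1+\alpha_2)}{Z_b^2}\le-\frac{3\alpha_3}{4Z_b}\le-c|v|^2 .
\]
Average over $b$ and integrate along the segment from $y^*$ to $y$. As $g_a(y^*)=1$, this gives
\begin{equation}\label{monotone}
\sum_a(y_a-y_a^*)(g_a(y)-1)\le-c|y-y^*|^2 .
\end{equation}
Uniqueness follows.

The formula $y(s)=e^{-s}y(0)+\int_0^se^{r-s}F(y(r),\mu)\,dr$ shows that a solution stays in $\cM(\cX)$ and that $y_a(s)\ge c_0/2$ for $s\ge1$. For such $s$, $H(y^*\|y(s))$ is comparable to $|y(s)-y^*|^2$. Since $\sum_ay_a(g_a-1)=0$, its derivative is the left side of \eqref{monotone}. So it decays exponentially. Gronwall's inequality on $[0,1]$ completes the proof.
\end{proof}

\begin{lemma}\label{stable}
There is $\lambda>0$ such that, whenever $A>0$, $\cA_T(\phi)\le A$ and $0<t\le T$,
\[
|x(t)/t-x^*|\le C(A/t)^{\lambda},\qquad u_a(t)\le CA^{1-G_a}t^{G_a}\quad(a\in\cX).
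\]
\end{lemma}

\begin{proof}
Both bounds are trivial for $t\le A$, so let $t>A$. Put $L=H(\dot\phi\,\|\,q(\phi))$ and $\rho=|\dot y-F(x)|+|\dot\nu-\mu|$. The vectors $\dot y,\dot\nu$ are marginals of $\dot\phi$, and $F(x),\mu$ are the corresponding marginals of $q(\phi)$. Hence $\rho\le4$, and $\rho^2\le CL$ by Pinsker's inequality.

The function $\eta(s)=e^{-s}y(e^s)$ takes values in $\cM(\cX)$ and satisfies $\eta'=F(\eta,\mu)-\eta+\zeta$, where
\[
|\zeta(s)|\le\rho(e^s)+C|e^{-s}\nu(e^s)-\mu|\le\rho(e^s)+C\int_{-\infty}^se^{r-s}\rho(e^r)\,dr .
\]
By Lemma~\ref{fixed} there is a time $s_0$ in which the unperturbed flow halves the distance to $y^*$. Comparing $\eta$ with that flow by Gronwall's inequality gives
\[
|\eta(s)-y^*|\le\tfrac12|\eta(s-s_0)-y^*|+C\int_{s-s_0}^s|\zeta(r)|\,dr .
\]
Fix $0<\lambda<\min\{1/2,\ s_0^{-1}\log2,\ \min_aG_a\}$. Iteration yields $|\eta(s)-y^*|\le C\int_{-\infty}^se^{\lambda(r-s)}|\zeta(r)|\,dr$. Insert the bound on $\zeta$ and return to the original time. Splitting the integral at $A$, we get
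\[
\Big|\frac{x(t)}t-x^*\Big|\le C\int_0^t\Big(\frac st\Big)^\lambda\rho(s)\frac{ds}s
\le C\Big(\frac At\Big)^\lambda+Ct^{-\lambda}A^{1/2}\Big(\int_A^\infty s^{2\lambda-2}ds\Big)^{1/2}\le C\Big(\frac At\Big)^\lambda .
\]

Write $\delta(t)=(A/t)^\lambda\le1$. By the bound just proved,
\begin{equation}\label{hubrate}
\bar q_a:=\sum_bq_{ab1}(\phi(t))=\big(G_a+O(\delta(t))\big)\,u_a(t)/t .
\end{equation}
Relative entropy decreases when outcomes are merged, and it dominates the squared Hellinger distance. So $L\ge(\sqrt{\dot u_a}-\sqrt{\bar q_a})^2$, and
\[
\dot u_a\le(1+\delta)\bar q_a+(1+1/\delta)L\le(G_a+C\delta)\,u_a/t+2L/\delta .
\]
Now $u_a(A)\le A$ and $\int_A^\infty\delta(t)\,dt/t=1/\lambda$. Since $\lambda<G_a$, Gronwall's inequality gives
\[
u_a(t)\le CA(t/A)^{G_a}+C\int_A^t(t/s)^{G_a}(s/A)^\lambda L(s)\,ds\le CA(t/A)^{G_a}.\qedhere
\]
\end{proof}

\subsection{Counting sequences of moves}

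We need errors much smaller than $n/(\log n)^p$, so a large deviation principle at speed $n$ would not be enough. We use instead the method of types (Dembo and Zeitouni, 1998, Section~2.1) on blocks of length about $\sqrt n$. Recall that the number of words in $\cE^l$ with a given empirical distribution $\varrho$ lies between $(l+1)^{-|\cE|}e^{lH(\varrho)}$ and $e^{lH(\varrho)}$.

Write
\[
\cA_T(\phi)=\cC_T(\phi)-\int_0^TH(\dot\phi)\,dt,\qquad\cC_T(\phi)=-\sum_{\xi}\int_0^T\log q_\xi(\phi)\,d\phi_\xi .
\]
For $\xi=(a,b,i)$, the linear forms $w_\xi$ and $Z_b$ have nonnegative coefficients, and
\[
Z_b\ge w_\xi\ge c\phi_\xi,\qquad ct\le Z_b(\phi(t))\le Ct .
\]
In particular $q_\xi\ge c\phi_\xi/T$. The substitution $s=\phi_\xi(t)$ shows that $\cA_T\le\cC_T\le CT$ for every path. It also shows that, for fixed $C_1$ and $0<\Delta\le T$,
\begin{equation}\label{basic}
\int_0^T\log\Big(1+\frac{C_1\Delta}{\phi_\xi}\Big)d\phi_\xi\le\int_0^T\log\Big(1+\frac{C_1\Delta}s\Big)ds\le C\Delta\log\frac{eT}\Delta,
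\end{equation}
where $C$ depends on $C_1$.

\begin{lemma}\label{cont}
If two paths satisfy $\sup_{t\le T}|\phi(t)-\psi(t)|\le\Delta\le T$, then
\[
|\cC_T(\phi)-\cC_T(\psi)|\le C\Delta\log(eT/\Delta).
\]
\end{lemma}

\begin{proof}
We have $-\log q_\xi=-\log\mu_b+\log(Z_b/\Delta)-\log(w_\xi/\Delta)$. The first term contributes $O(\Delta)$ to the difference. Let $\ell$ be either $Z_b$ or $w_\xi$, and put $g^\phi=\log(1+\ell(\phi)/\Delta)$. Then
\[
0\le g^\phi-\log(\ell(\phi)/\Delta)\le\log(1+C\Delta/\phi_\xi),
\]
and likewise for $\psi$. By \eqref{basic} it is enough to bound
\[
\int g^\phi\,d\phi_\xi-\int g^\psi\,d\psi_\xi=\int(g^\phi-g^\psi)\,d\phi_\xi+\int g^\psi\,d(\phi_\xi-\psi_\xi).
\]
The numbers $\Delta+\ell(\phi)$ and $\Delta+\ell(\psi)$ differ by at most $C\Delta$. They are therefore comparable, and both are at least $c\phi_\xi$. Thus $|g^\phi-g^\psi|\le\log(1+C\Delta/\phi_\xi)$, and \eqref{basic} applies to the first integral on the right. The function $g^\psi$ is nonnegative and nondecreasing. Integration by parts bounds the second integral in absolute value by $2\Delta g^\psi(T)\le C\Delta\log(eT/\Delta)$.
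\end{proof}

A word $(\xi_1,\dots,\xi_N)\in\cE^N$ determines a path $\phi$ on $[0,N]$, whose derivative on $(m-1,m)$ is the unit mass at $\xi_m$. Cut $[0,N]$ into blocks of length $\lceil\sqrt N\rceil$, the last one possibly shorter. Let $\bar\phi$ be the path that is affine on each block and agrees with $\phi$ at the ends of the blocks. Then $\sup|\phi-\bar\phi|\le C\sqrt N$.

For a deterministic set $S\subset\{1,\dots,n\}$, let $\phi^S$ be the path of the random word
\[
\xi_m=(a_m,b_m,\one\{j_m\in S\}),\qquad1\le m\le N=n-1 .
\]

\begin{lemma}\label{count}
For all sufficiently large $n$, if $|S|\le\Delta$, $1\le\Delta\le N$ and $A\ge0$, then
\[
\log\prob\{\cA_N(\bar\phi^S)\ge A\}\le-A+C\Delta\log(en/\Delta)+C\sqrt n\log n .
\]
\end{lemma}

\begin{proof}
Fix a word with path $\phi$, and let $\xi=(a,b,i)$ be its $m$th letter. Condition on any $X_m$ consistent with the first $m-1$ letters. The next move is $\xi$ with probability $\mu_b\hat w/Z_b^{(m)}$, where $\hat w$ is the sum of $f(d_m(v),a,b)$ over the vertices $v\le m$ of colour $a$ with $\one\{v\in S\}=i$. We have
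\[
\hat w\le w_\xi(\phi(m-1))+C\Delta,\qquad Z_b^{(m)}=Z_b(\phi(m-1))+\beta_{X(1)b}\ge cm .
\]
So for every $t\in(m-1,m)$ the conditional probability is at most
\[
q_\xi(\phi(t))\,\big(1+C\Delta/\phi_\xi(t)\big)\,(1+C/m).
\]
This bound depends only on the word. Take logarithms, integrate over $t$ and sum over $m$. By \eqref{basic} and Lemma~\ref{cont}, the word has probability at most
\[
\exp\{-\cC_N(\bar\phi)+C\Delta\log(en/\Delta)+C\sqrt n\log n\}.
\]
At most $\exp\int_0^NH(\dot{\bar\phi})\,dt$ words share a given $\bar\phi$, and there are at most $\exp(C\sqrt n\log n)$ possible paths $\bar\phi$. Summing over those with action at least $A$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{hubs}}

\emph{Continuity.} The function $J$ is bounded and nondecreasing. Given a path $\phi$ on $[0,1]$ and $0<\delta\le1/2$, let $\psi=(1-\delta)\phi+\delta\phi^0$, where the path $\phi^0$ uses a single move of the form $(a,a,1)$. Concavity gives $H(\dot\psi)\ge H(\dot\phi)-C\delta$. Together with Lemma~\ref{cont}, this shows that
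\[
J(\theta+\delta(1-\theta))\le J(\theta)+C\delta\log(e/\delta),
\]
uniformly in $\theta$. Hence $J$ is continuous on $[0,1)$.

\medskip\noindent
\emph{Behaviour at zero.} By Lemma~\ref{stable}, a path with $\cA_1\le A\le1$ has $u(1)\le CA^{1-\chi}$. Hence $J(\theta)\ge c\theta^p$.

Any path on $[0,1]$ with action at most $A$ can be extended to $[0,\infty)$ at no cost, by solving $\dot\phi=q(\phi)$ for $t\ge1$. This is possible because $q$ is Lipschitz on $\{\phi\ge0:|\phi|\ge1\}$. On the extension, the first bound of Lemma~\ref{stable} gives $\dot u_a\ge(G_a-C(A/t)^\lambda)u_a/t$. Therefore
\begin{equation}\label{extend}
u(t)\ge e^{-CA^\lambda}\,t^\chi\sum_{a:\,G_a=\chi}u_a(1),\qquad J(u(t)/t)\le A/t\qquad(t\ge1),
\end{equation}
where the second inequality comes from \eqref{scaling}. Apply this to $\phi^0$, with a colour $a$ for which $G_a=\chi$. We obtain $J(ct^{-1/p})\le C/t$ for all $t\ge1$, and so $J(\theta)\le C\theta^p$.

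For each $\theta>0$ choose a path $\phi^\theta$ with $u(1)\ge\theta$ and action at most $A=(1+\theta)J(\theta)\le C\theta^p$. Lemma~\ref{stable} gives $u_a(1)\le C\theta^{p(1-G_a)}$, which is $o(\theta)$ if $G_a<\chi$. So, as $\theta\downarrow0$, these paths satisfy
\begin{equation}\label{nearopt}
x(1)\to x^*,\qquad u(1)=O(\theta),\qquad\sum_{a:\,G_a=\chi}u_a(1)\ge(1-o(1))\theta .
\end{equation}
By \eqref{extend} there are numbers $\eta_\theta\to0$ such that $J((1-\eta_\theta)\theta t^{-1/p})\le(1+\theta)J(\theta)/t$ for all $t\ge1$. Letting $t\to\infty$, we find
\[
\limsup_{\theta'\downarrow0}\frac{J(\theta')}{(\theta')^p}\le\frac{1+\theta}{(1-\eta_\theta)^p}\,\frac{J(\theta)}{\theta^p}.
\]
Taking the lower limit as $\theta\downarrow0$ proves (a).

\medskip\noindent
\emph{The upper bound.} Let $\Delta=n/k$. At most $\Delta$ vertices have in-degree above $k$. So if $D_n(k)\ge\theta n$, some set $S$ with $|S|\le\Delta$ has $\sum_{v\in S}d_n(v)\ge\theta N$. This sum is the value of $u(N)$ for $\bar\phi^S$, so $\cA_N(\bar\phi^S)\ge NJ(\theta)$ by \eqref{scaling}. There are at most $(en/\Delta)^\Delta$ sets of size at most $\Delta$. A union bound and Lemma~\ref{count} give \eqref{upper}.

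\medskip\noindent
\emph{The lower bound.} Let $n_0=2|\cX|$ and $S=\{1,\dots,|\cX|\}$. Condition on a fixed value of $X_{n_0}$ in which each colour occurs once in $S$ and once outside $S$. This costs a constant factor. Record only the remaining $N=n-n_0$ moves.

Fix a word of length $N$ with path $\phi$ and $m$th letter $\xi=(a,b,i)$. Given any history consistent with the earlier letters, the total weight $\hat w$ available to this move and the normalising sum $\hat Z$ satisfy
\[
\hat w\ge w_\xi(\phi(m-1))+\beta_{ab},\qquad\hat Z\le Z_b(\phi(m-1))+C .
\]
For $t\in(m-1,m)$ it follows that $\hat w\ge c\phi_\xi(t)$ and $w_\xi(\phi(t))\le\hat w+C$. Hence
\[
\mu_b\hat w/\hat Z\ge q_\xi(\phi(t))\big(1+C/\phi_\xi(t)\big)^{-2}.
\]
By \eqref{basic}, the word has probability at least $\exp\{-\cC_N(\phi)-C\log n\}$.

Choose a path $\psi$ on $[0,N]$ with $u(N)\ge\theta N$ and $\cA_N(\psi)\le NJ(\theta)+1$. On each block, round the increments of $\psi$ up or down to integers, keeping their sum. Consider all words with these block counts. Their paths lie within $C\sqrt n$ of $\psi$. So each of them forces $Y_n\ge\theta n-C\sqrt n$ and, by Lemma~\ref{cont}, has probability at least $\exp\{-\cC_N(\psi)-C\sqrt n\log n\}$.

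On a block of length $l$, rounding changes $l$ times the entropy of the normalised increment by $O(\log n)$. By this and the concavity of $H$, the number of these words is at least $\exp\{\int_0^NH(\dot\psi)\,dt-C\sqrt n\log n\}$. Multiplying the two bounds proves \eqref{lower}.\qed

\subsection{Proof of Theorem \ref{explicit} by an exponential change of measure}

We use two classical facts.

First, the birth ages $(t_i)$ of the children of an individual of colour $a$ form a mixed Poisson process (Kendall, 1966). Given a Gamma variable $\zeta$ of shape $\beta_a/\gamma_a$ and scale one, their intensity is $\zeta\gamma_ae^{\gamma_at}\,dt$. Indeed, after $k$ points in $[0,t]$ the conditional mean of $\zeta$ is $(k+\beta_a/\gamma_a)e^{-\gamma_at}$, which gives the birth rate $\gamma_ak+\beta_a$.

Second (Doney, 1972; Nerman, 1981), consider a general branching process whose birth ages have an absolutely continuous intensity $m$. Suppose that $\int e^{-t}m(dt)=1$, that $\int e^{-\alpha t}m(dt)<\infty$ for some $\alpha<1$, and that $\me(\sum_ie^{-t_i})^2<\infty$. Then $e^{-t}$ times the number born by time $t$ converges almost surely to a limit $W$ with mean $1/\int te^{-t}m(dt)$. Moreover $W=\sum_ie^{-t_i}W_i$, where the $W_i$ are independent copies of $W$, independent of $(t_i)$.

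In our case $m(dt)=\sum_a\mu_a\beta_ae^{\gamma_at}dt$. The hypotheses follow from $z=1$, $\gamma_a<1$ and the first fact. Thus
\begin{equation}\label{meanW}
\frac1{\me W}=\sum_a\frac{\mu_a\beta_a}{(1-\gamma_a)^2},\qquad\text{while}\qquad y_a^*=\frac{\mu_a\beta_a}{1-\gamma_a}.
\end{equation}

Let $\Lambda(s)=\me e^{-sW}$ and
\[
K_a=\gamma_a\int_0^\infty(1-\Lambda(r))r^{-\gamma_a-1}dr=\Gamma(1-\gamma_a)\,\me W^{\gamma_a}\in(0,\infty).
\]
Put $K=\Gamma(1-\chi)\me W^\chi$ and define
\begin{align*}
\Psi_{a0}(s)&=1+\gamma_as^{\gamma_a}\int_0^s(1-\Lambda(r))r^{-\gamma_a-1}dr,\qquad\qquad\Lambda_a=\Psi_{a0}^{-\beta_a/\gamma_a},\\
\Psi_{a1}(s)&=\gamma_as^{\gamma_a}\int_s^\infty\Lambda(r)r^{-\gamma_a-1}dr=\Psi_{a0}(s)-K_as^{\gamma_a}.
\end{align*}
Then $0<\Psi_{a1}<1<\Psi_{a0}$. The two facts give the first identity below, and differentiation gives the second:
\begin{equation}\label{ode}
\Lambda=\sum_b\mu_b\Lambda_b,\qquad s\Psi_{ai}'=\gamma_a(\Psi_{ai}-\Lambda).
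\end{equation}
As $s\to\infty$ we have $\Psi_{a0}\sim K_as^{\gamma_a}$, so $\Lambda$ and $\Psi_{a1}$ are of exact order $s^{-\min_b\beta_b}$. As $s\downarrow0$ we have $\log\Psi_{a0}\sim s\gamma_a\me W/(1-\gamma_a)$. With \eqref{meanW} this yields
\begin{equation}\label{small}
\sum_a\Big(y_a^*+\frac{\beta_a\mu_a}{\gamma_a}\Big)\log\Psi_{a0}(s)\sim s,\qquad-\log\Psi_{a1}(s)\sim K_as^{\gamma_a}\qquad(s\downarrow0).
\end{equation}

\medskip\noindent
\emph{An identity along paths.} Here $w_{abi}=w_{ai}$ and $Z_b=Z$ do not depend on $b$. Given a path, let $s(t)$ be a positive solution of $\dot s=-s/Z$, and set
\[
U(t)=\sum_{a,i}\frac{w_{ai}(t)}{\gamma_a}\log\Psi_{ai}(s(t)),\qquad\tilde q_{abi}=q_{abi}\,\frac{\Lambda_b(s)}{\Psi_{ai}(s)}.
\]
As $t\downarrow0$ we have $\log s(t)=O(\log(1/t))$, so $U(0+)=0$. A move $(a,b,i)$ increases $w_{ai}/\gamma_a$ by $1$ and $w_{b0}/\gamma_b$ by $\beta_b/\gamma_b$. Using \eqref{ode}, we get
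\[
\dot U=-\sum_{a,b,i}\dot\phi_{abi}\log\frac{\Lambda_b}{\Psi_{ai}}-1+\sum_\xi\tilde q_\xi .
\]
Consequently
\begin{equation}\label{verify}
\cA_T(\phi)+U(T)=\int_0^T\sum_\xi\Big(\dot\phi_\xi\log\frac{\dot\phi_\xi}{\tilde q_\xi}-\dot\phi_\xi+\tilde q_\xi\Big)dt\ge0,
\end{equation}
with equality if $\dot\phi=\tilde q$.

\medskip\noindent
\emph{Lower bound for $\kappa$.} Apply \eqref{verify} to $\phi^\theta$, with $T=1$ and $s(1)=\sigma=(\chi K\theta)^p$. By \eqref{nearopt} and \eqref{small},
\[
(1+\theta)J(\theta)\ge(1-o(1))K\sigma^\chi\theta-(1+o(1))\sigma=\big((1-\chi)\chi^{\chi p}K^p-o(1)\big)\theta^p .
\]

\medskip\noindent
\emph{Upper bound for $\kappa$.} We construct a path with $\dot\phi=\tilde q$. Fix a colour $a_*$ with $\gamma_{a_*}=\chi$. Consider the system
\[
\varphi_{abi}(s)=\int_s^\infty\mu_b\Lambda_b(r)\,v_{ai}(r)\,\frac{dr}r,\qquad
v_{a0}=\frac{w_{a0}(\varphi)}{\Psi_{a0}},\qquad v_{a1}(r)=\one\{a=a_*\}\,\chi r^{-\chi}.
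\]
This is a linear Volterra system. Its kernel is nonnegative and at most $C\Lambda(r)/r$, which is integrable at infinity. Picard iteration therefore gives a nonnegative, nonincreasing solution on $(0,\infty)$ with $\varphi(\infty)=0$. It satisfies
\[
u(\varphi(s))=u_{a_*}(\varphi(s))=s^{-\chi}\Psi_{a_*1}(s),
\]
so $v_{ai}=w_{ai}/\Psi_{ai}$ holds for $i=1$ as well.

Let $V=\sum_{a,i}v_{ai}$ and $\cD=-s\,d/ds$. From the system and \eqref{ode},
\begin{gather*}
\cD w_{ai}=\gamma_a\Lambda v_{ai}+\one\{i=0\}\mu_a\beta_a\Lambda_aV,\qquad
\cD v_{ai}=\gamma_av_{ai}+\one\{i=0\}\mu_a\beta_a\Lambda_aV/\Psi_{a0},\\
\cD\Lambda=\sum_a\mu_a\beta_a\Lambda_a(1-\Lambda/\Psi_{a0}).
\end{gather*}
These give $\cD(\Lambda V)=\cD Z$. Both $\Lambda V$ and $Z$ vanish at infinity, so $\Lambda V=Z$. Hence $t(s)=|\varphi(s)|>0$ satisfies $\cD t=Z\in[ct,Ct]$, and it is a decreasing bijection of $(0,\infty)$. Its inverse solves $\dot s=-s/Z$, and $\phi(t)=\varphi(s(t))$ is a path with $\dot\phi=\tilde q$.

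For this path and $s=s(T)$, \eqref{verify} gives
\[
\cA_T(\phi)=-U(T)\le-s^{-\chi}\Psi_{a_*1}\log\Psi_{a_*1}\le s^{-\chi}(1-\Psi_{a_*1})\le K .
\]
By Lemma~\ref{stable}, $x(t)/t\to x^*$ and $Z=t(1+O(t^{-\lambda}))$ as $t\to\infty$. So the derivative of $\log(ts(t))$ is integrable at infinity, and $ts(t)$ tends to some $\sigma\in(0,\infty)$. It follows that $u(T)\sim(T/\sigma)^\chi$ and, by \eqref{small}, that $\cA_T(\phi)\to K-\sigma$. Since $J(u(T)/T)\le\cA_T(\phi)/T$, we conclude that
\[
\kappa\le(K-\sigma)\sigma^{\chi p}\le(1-\chi)\chi^{\chi p}K^p,
\]
because the middle expression is largest at $\sigma=\chi K$.\qed

\subsection{Proof of Theorem \ref{main}}\label{secmain}

We first check the claims about $\pi$ and $\omega$. Fix $a$ and put $t_k=\mu_a\prod_{i=0}^kr_a(i)/(1+r_a(i))$, with $t_{-1}=\mu_a$. Then
\[
\sum_b\omega(k,a,b)=r_a(k)\pi(k,a)=t_k=O(k^{-1/G_a}),\qquad\pi(k,a)=t_{k-1}-t_k .
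\]
Hence $\sum_k\pi(k,a)=\mu_a$. The finite number $\bar d=\sum_kk\pi(k,a)=\sum_{k\ge0}t_k$ satisfies $\bar d=G_a\bar d+B_a\mu_a$, so $\bar d=y_a^*$. It follows that $\sum_{k,a}\omega(k,a,b)=\mu_b$. Since $G_a<1$, the series in \eqref{hdef} converges absolutely, and the two expressions for $h$ agree.

Say that random variables $U_n$ converge \emph{exponentially} to a constant $\alpha$ if
\[
\limsup_{n\to\infty}n^{-1}\log\prob\{|U_n-\alpha|>\eta\}<0\qquad\text{for every }\eta>0 .
\]
This property is preserved by sums and continuous maps. If the $U_n$ are uniformly bounded, it implies that $n^{-1}\sum_{m<n}|U_m-\alpha|\to0$ exponentially: discard the first $\delta n$ terms and apply a union bound to the rest.

Define the empirical degree and pair measure
\[
M_n(k,a,b)=\frac1n\sum_{m<n}\one\{(k_m,a_m,b_m)=(k,a,b)\}.
\]

\begin{lemma}\label{lln}
We have $Z_b^{(n)}/n\to z_b$ and $|M_n-\omega|\to0$, both exponentially.
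\end{lemma}

\begin{proof}
Use Lemma~\ref{count} with $S=\emptyset$, $\Delta=1$ and $A=\delta N$. Outside an event of probability $e^{-\delta n+o(n)}$, Lemma~\ref{stable} applied to $\bar\phi^{\emptyset}$ gives $|x(N)/N-x^*|\le C\delta^\lambda$. This proves the first claim.

Let $\Pi_m(k,a)$ be the proportion of vertices of $X_m$ with in-degree $k$ and colour $a$. Given $X_m$, the probability that $(k_m,a_m,b_m)=(k,a,b)$ is $\mu_bf(k,a,b)\Pi_m(k,a)\,m/Z_b^{(m)}$. By Azuma's inequality and the first claim,
\begin{equation}\label{azuma}
M_n(k,a,b)-\frac{\mu_bf(k,a,b)}{z_b}\,\frac1n\sum_{m<n}\Pi_m(k,a)\longrightarrow0\quad\text{exponentially}.
\end{equation}
Also
\[
\Pi_n(k,a)=\sum_bM_n(k-1,a,b)-\sum_bM_n(k,a,b),
\]
where for $k=0$ the first sum is read as the proportion of vertices of colour $a$.

We argue by induction on $k$. The first sum converges exponentially to $t_{k-1}=(1+r_a(k))\pi(k,a)$. For $k=0$ this holds because the colours are independent, and for $k\ge1$ it is the induction hypothesis. Put $s_n=\sum_{m<n}(\Pi_m(k,a)-\pi(k,a))$. By \eqref{azuma},
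\[
s_{n+1}=\big(1-r_a(k)/n\big)s_n+\zeta_n,
\]
where $\zeta_n$ is uniformly bounded and tends to zero exponentially. So $|s_n|\le C_k+\sum_{m<n}|\zeta_m|$, and $s_n/n\to0$ exponentially. Now \eqref{azuma} gives $M_n(k,a,b)\to\omega(k,a,b)$ exponentially, which completes the induction.

Finally, $\omega$ is a probability measure and $M_n$ has mass at most one. Restricting to a finite set of $\omega$-measure close to one gives the convergence in $\ell^1$.
\end{proof}

The next lemma shows that, at the scale of interest, only the hubs can move $I_n$. Put
\[
\tau_n=(\log n)^{p+1},\qquad S_n=\sum_{v:\,d_n(v)>\tau_n}d_n(v)\log d_n(v),\qquad E_n=I_n-nh+S_n .
\]

\begin{lemma}\label{approx}
Part \textup{(c)} of Theorem~\ref{main} holds. Moreover, for each $\eta>0$ and all large $n$, we have $|E_n|\le Cn\log\log n$ surely, and
\[
\prob\{|E_n|>\eta n\}\le\exp\{-cn/(\log\log n)^{3p}\}.
\]
\end{lemma}

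\begin{proof}
By \eqref{law},
\begin{equation}\label{Idecomp}
I_n=-\log\mu_{X(1)}+\sum_{m<n}\Big(-\log\mu_{b_m}+\log\frac{Z^{(m)}_{b_m}}m-\log f(k_m,a_m,b_m)\Big).
\end{equation}
Fix $\ell=2^{j_0}$. Define $I_n^\ell$ and $h^\ell$ by replacing $\log f(k,a,b)$ with $\log f(k\wedge\ell,a,b)$ in \eqref{Idecomp} and in the first expression in \eqref{hdef}. Since $c\le Z_b^{(m)}/m\le C$, Lemma~\ref{lln} gives $I_n^\ell/n\to h^\ell$ exponentially. Also $I_n\le I_n^\ell$, and $h^\ell\downarrow h$ as $\ell\to\infty$. This proves part (c).

For $k\ge\ell$ we have $\log\{f(k,a,b)/f(\ell,a,b)\}=\log(k/\ell)+O(1/\ell)$. A vertex of final in-degree $d$ was chosen once at each of the in-degrees $0,\dots,d-1$. For $d>\ell$,
\[
d\log d-(2+\log\ell)d\le\sum_{k=\ell}^{d-1}\log(k/\ell)\le d\log d .
\]
Hence, as soon as $\tau_n>\ell$,
\begin{equation}\label{middle}
|I_n^\ell-I_n-S_n|\le\frac{Cn}\ell+\sum_{v:\,\ell<d_n(v)\le\tau_n}d_n(v)\log d_n(v)+(2+\log\ell)D_n(\tau_n).
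\end{equation}
Taking $\ell=2$ gives the sure bound.

Let $j_1=\lfloor\log_2\tau_n\rfloor$. For fixed $\ell$ and large $n$, the last two terms of \eqref{middle} add up to at most
\[
\sum_{j=j_0}^{j_1}(j+1)D_n(2^j).
\]
If $j_0$ is large enough, Theorem~\ref{hubs} gives, for all large $n$ and $j_0\le j\le j_1$,
\[
\log\prob\{D_n(2^j)\ge n/j^3\}\le-cnj^{-3p}+Cnj2^{-j}+C\sqrt n\log n\le-cn/(\log\log n)^{3p}.
\]
Outside these $O(\log\log n)$ events, the right side of \eqref{middle} is at most $Cn/j_0$. Choose $j_0$ so large that also $C/j_0+|h^\ell-h|<\eta/2$. The exponential convergence of $I_n^\ell/n$ completes the proof.
\end{proof}

\noindent\emph{Proof of} (b). Let $\theta_n=\eps_n/\log n$ and $J_n=nJ(\theta_n)$. By Theorem~\ref{hubs}(a), $J_n$ is of order $n\theta_n^p$, and hence at least of order $n/(\log n)^p$. So the error terms in \eqref{upper}, with $k=\tau_n$, and in \eqref{lower} are $o(J_n)$.

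Fix a small $\eta>0$ and let $\mathcal B_n=\{|E_n|>\eta\eps_nn\}$. We claim that
\begin{equation}\label{negligible}
J_n^{-1}\log\prob(\mathcal B_n)\longrightarrow-\infty .
\end{equation}
If $\eps_n\ge\sqrt{\log n}$ and $n$ is large, then $\mathcal B_n$ is empty, by the sure bound of Lemma~\ref{approx}. If $\eps_n<\sqrt{\log n}$, then $J_n\le Cn(\log n)^{-p/2}$, and the probability bound of that lemma applies because $\liminf\eps_n>0$. This proves the claim.

Suppose that $|I_n-nh|\ge\eps_nn$ and that $\mathcal B_n$ does not occur. Since $I_n-nh=E_n-S_n$ and $S_n\ge0$, we get $S_n\ge(1-\eta)\eps_nn$. As $S_n\le D_n(\tau_n)\log n$, the bound \eqref{upper} gives
\begin{equation}\label{finalup}
\prob\{|I_n-nh|\ge\eps_nn\}\le\exp\{-nJ((1-\eta)\theta_n)+o(J_n)\}+\prob(\mathcal B_n).
\end{equation}

Conversely, suppose that $Y_n\ge(1+2\eta)\theta_nn-C\sqrt n$. Then $\log Y_n\ge(1-o(1))\log n$. By the convexity of $d\mapsto d\log d$, for large $n$,
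\[
S_n\ge Y_n\log(Y_n/|\cX|)-|\cX|\,\tau_n\log\tau_n\ge(1+\eta)\eps_nn .
\]
For small $\eta$ we have $\limsup(1+2\eta)\theta_n<1$, so \eqref{lower} gives
\begin{equation}\label{finallow}
\prob\{I_n-nh\le-\eps_nn\}\ge\exp\{-nJ((1+2\eta)\theta_n)-o(J_n)\}-\prob(\mathcal B_n).
\end{equation}

By Theorem~\ref{hubs}(a), $J(\theta)/\theta^p$ extends to a positive continuous function on $[0,1)$. Hence $J((1-\eta)\theta_n)/J(\theta_n)$ and $J((1+2\eta)\theta_n)/J(\theta_n)$ tend to one as $\eta\downarrow0$, uniformly in large $n$. Now \eqref{negligible}--\eqref{finallow} prove (b).

\medskip\noindent
\emph{Proof of} (a). Taking $\eps_n=\eps$ in (b) gives \eqref{sharp}. Almost sure convergence follows from the Borel--Cantelli lemma. Convergence in $L^1$ follows from \eqref{sharp} and the sure bound $|I_n|\le Cn\log n$.

\medskip\noindent
\emph{Proof of} (d). Fix $0<\eta<\eps$. By \eqref{sharp}, Theorem~\ref{hubs} and Lemma~\ref{approx}, with conditional probability tending to one we have
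\[
|E_n|\le\eta n\qquad\text{and}\qquad D_n(\tau_n)\le(\eps+\eta)n/\log n .
\]
In that case
\[
(\eps-\eta)n\le S_n\le\big((1-\delta)D_n(\tau_n)+\delta D_n(n^{1-\delta})\big)\log n .
\]
So $n^{-1}D_n(n^{1-\delta})\log n$ lies between $\eps-2\eta/\delta$ and $\eps+\eta$. Since $\eta$ is arbitrary, the proof is complete.\qed

\subsection{Proof of Corollary \ref{coding}}

At most $(n-1)!\,e^{nR}$ trees satisfy $I_n\le nR$. In any set of at most that size, the trees with $I_n>n(R+\eta)$ have total probability at most $e^{-\eta n}$. Hence
\[
\prob\{I_n\le nR\}\le P_{\rm c}(n,R)\le\prob\{I_n\le n(R+\eta)\}+e^{-\eta n}.
\]
For $R<h$, apply Theorem~\ref{main}(b) and let $\eta\downarrow0$. For $R>h$, Theorem~\ref{main}(c) gives $1-P_{\rm c}(n,R)\le e^{-c_Rn}$.

Finally, there are $|\cX|^n(n-1)!$ possible trees, and by \eqref{Idecomp} each has probability at least $e^{-Cn}/(n-1)!$. If $R<\log|\cX|$ and $n$ is large, a set of at most $(n-1)!\,e^{nR}$ trees omits at least half of them. So $1-P_{\rm c}(n,R)\ge e^{-Cn}$.\qed

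\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item {\sc Antunes, N., Banerjee, S., Bhamidi, S.} and {\sc Pipiras, V.} (2023). Attribute network models, stochastic approximation, and network sampling and ranking algorithms. arXiv:2304.08565.
\item {\sc Barab\'asi, A.-L.} and {\sc Albert, R.} (1999). Emergence of scaling in random networks. \emph{Science} 286, 509--512.
\item {\sc Ben-Hamou, A., Broutin, N.} and {\sc Cazaux, C.} (2026). Sublinear multi-type preferential attachment. arXiv:2611.06904.
\item {\sc Bryc, W., Minda, D.} and {\sc Sethuraman, S.} (2009). Large deviations for the leaves in some random trees. \emph{Adv. Appl. Probab.} 41, 845--873.
\item {\sc Choi, J.} and {\sc Sethuraman, S.} (2013). Large deviations for the degree structure in preferential attachment schemes. \emph{Ann. Appl. Probab.} 23, 722--763.
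\item {\sc Dembo, A.} and {\sc Zeitouni, O.} (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.
\item {\sc Doku-Amponsah, K., Mettle, F. O.} and {\sc Narh-Ansah, T.} (2013). Large deviations, basic information theorem for fitness preferential attachment random networks. arXiv:1312.1053.
\item {\sc Doku-Amponsah, K., Mettle, F. O.} and {\sc Nortey, E. N. N.} (2014). Large deviation principle for the empirical degree measure of preferential attachment random graphs. arXiv:1404.1205.
\item {\sc Doney, R. A.} (1972). A limit theorem for a class of supercritical branching processes. \emph{J. Appl. Probab.} 9, 707--724.
\item {\sc Favaro, S., Feng, S.} and {\sc Gao, F.} (2018). Moderate deviations for Ewens--Pitman sampling models. \emph{Sankhy\=a A} 80, 330--341.
\item {\sc Feng, S.} and {\sc Hoppe, F. M.} (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. \emph{Ann. Appl. Probab.} 8, 975--994.
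\item {\sc Hofbauer, J.} and {\sc Sigmund, K.} (1998). \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press.
\item {\sc Ismaili Alaoui, Z., Namrata} and {\sc Wild, S.} (2025). Succinct preferential attachment graphs. arXiv:2506.21436.
\item {\sc Jordan, J.} (2013). Geometric preferential attachment in non-uniform metric spaces. \emph{Electron. J. Probab.} 18, no.~8.
\item {\sc Kendall, D. G.} (1966). Branching processes since 1873. \emph{J. London Math. Soc.} 41, 385--406.
\item {\sc \L uczak, T., Magner, A.} and {\sc Szpankowski, W.} (2019). Asymmetry and structural information in preferential attachment graphs. \emph{Random Structures Algorithms} 55, 696--718. arXiv:1607.04102.
\item {\sc Nerman, O.} (1981). On the convergence of supercritical general (C-M-J) branching processes. \emph{Z. Wahrsch. Verw. Gebiete} 57, 365--395.
\item {\sc Rudas, A., T\'oth, B.} and {\sc Valk\'o, B.} (2007). Random trees and general branching processes. \emph{Random Structures Algorithms} 31, 186--202.
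\item {\sc Sauerhoff, M.} On the entropy of models for the web graph. Manuscript.
\end{list}

\end{document}
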